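# A Short Proof of the Corrected Convergence Bound for Federated Learning With Misaligned Over-the-Air Computation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Misaligned over-the-air computation (OAC) lets edge devices upload gradients for federated learning (FL) without exact symbol synchronization. Wang and Guo bounded the optimality gap of this scheme for smooth, strongly convex losses, under a growth condition on the sample gradients, a lower bound on the transmit gains, and a learning rate equal to the inverse smoothness constant. We give a short, self-contained proof of a stronger bound under the same conditions. First, we observe that the channel error is a gain-independent random matrix applied to the vector of inverse gains, which removes the trace, Hadamard-product and block-matrix calculations. Then, one norm bound controls both the device selection error and the symbol variances. Finally, a standard descent step gives a bound for every noise level. The published statement needs two corrections, which we justify by counterexamples: it can fail at the initial round, and it can fail when the error level is large. We obtain the published inequality at every later round, on a range of error levels twice as wide as the original argument supports.

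**INDEX TERMS** Federated learning, over-the-air computation, asynchronous transmission, maximum likelihood estimation, convergence analysis.

## I. INTRODUCTION

Federated learning (FL) trains a common model on data that stay at the edge devices. In a wireless network its main cost is the repeated upload of gradients to a parameter server (PS). Over-the-air computation (OAC) lowers this cost by letting the channel add the gradients. When the symbols arrive with different delays, the PS can still estimate their sum, but the estimation errors become correlated across devices and symbols. A convergence analysis has to carry these errors through to the training loss.

### A. RELATED WORKS AND MOTIVATIONS

In [2], Shao, Gündüz and Liew introduced whitened matched filtering and sampling (WMFS) and maximum likelihood (ML) estimation for misaligned OAC. In [3], they expressed the mean square error (MSE) as a matrix trace. In [1], Wang and Guo factored the gains out of the channel matrix, reduced this trace to a quadratic form, and derived the convergence bound studied here [1, Theorem 1]. The form of that bound follows Liu, Yuan and Zhang [4], who treated aligned OAC.

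The optimization tools are older. In [5, Secs. 2 and 3.1], Friedlander and Schmidt gave the descent inequality for inexact gradients, compared the gradient norm with the optimality gap in both directions, and bounded the subsampling error by the triangle inequality. The use of the lower comparison goes back to Polyak [6]; see also [7]. Bias and zero-mean noise are treated separately in [8] and, for OAC, in [9]. The general result [8, Theorem 6] does not directly give the bound of [1], because it requires a smaller learning rate when the noise grows with the gradient.

The only derivation of [1, Theorem 1] that we know is the original one, which occupies four appendices. Its longest part forms the MSE with the gains inside a large matrix inverse and then extracts them again. That work disappears if the receiver is described in terms of the *received* symbols, whose estimation error does not depend on the gains.

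### B. CONTRIBUTIONS

We keep the descent step of [5] and simplify the error analysis that feeds it. The setting is that of [1]: a smooth, strongly convex loss, a growth condition with slope $\alpha_2$ on the sample gradients, and the learning rate and transmit gains specified in (5) below. The error level $\Phi$ is defined in (6).

- We give a complete proof in two short steps (Appendices A and B). It quotes no result from [1] or the other references.
- The resulting bound holds for every $\Phi$. It bounds the limiting gap when $\alpha_2\Phi<1$, whereas [1] requires $\alpha_2\Phi<1/2$. On the common range, the limiting bound is at most half as large.
- We recover the inequality printed in [1] for all rounds $t\ge1$ when $\alpha_2\Phi\le1$. We show that it is false in general at $t=0$, and that the threshold $1$ cannot be raised.

### C. ORGANIZATION

Section II describes the system, and Section III states the bounds. Section IV discusses the corrections and compares the two proofs. Section V concludes.

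### D. NOTATIONS

The symbol $\|\cdot\|$ is the Euclidean norm, and $(\cdot)^T$ and $(\cdot)^H$ are the transpose and conjugate transpose. The orthogonal projection $\boldsymbol\Pi$ on $\mathbb C^L$ subtracts from a vector the mean of its entries. We write $\mathbb E_t$ for expectation over the channel noise of round $t$, given everything determined before that transmission.

## II. SYSTEM MODEL

### A. FEDERATED LEARNING MODEL

There are $M'$ devices. Device $m$ holds a fraction $p_m=|\mathcal D_m|/|\mathcal D|$ of the data, and its loss $F_m$ is the average of the sample losses $f_i$ over $i\in\mathcal D_m$. The goal is to minimize $F=\sum_{m=1}^{M'}p_mF_m$ over $\mathbb R^D$.

In round $t=0,1,\ldots$, the PS activates $M$ devices, which we relabel $1,\ldots,M$. The inactive devices hold a fraction $q=\sum_{m>M}p_m$ of the data. Put $\mathbf g_m=\nabla F_m(\mathbf w_t)$ and $\mathbf g=\nabla F(\mathbf w_t)$. The PS forms an estimate $\hat{\mathbf g}$ of $\sum_{m\le M}p_m\mathbf g_m$ and sets

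$$\mathbf w_{t+1}=\mathbf w_t-\eta\hat{\mathbf g}. \tag{1}$$

### B. MISALIGNED OVER-THE-AIR AGGREGATION

As in the analysis of [1], a gradient occupies one packet of $L$ symbols; Remark 1 covers several packets. We regard $\mathbb R^D$ as a real subspace of $\mathbb C^L$, with one real entry per symbol ($D=L$) or two ($D=2L$).

Device $m$ forms the centered sequence $\boldsymbol s_m=p_m\boldsymbol\Pi\mathbf g_m$, whose variance is $v_m^2=\|\boldsymbol s_m\|^2/L$. The removed mean is known to the PS. With equalization factor $b_m$, channel vector $\boldsymbol h_m$ and unit-norm combiner $\boldsymbol f$, the sequence arrives as

$$\boldsymbol u_m=\boldsymbol f^H\boldsymbol h_mb_m\,\boldsymbol s_m .$$

The gains are nonzero, and $\boldsymbol x\in\mathbb C^M$ has entries $x_m=(\boldsymbol f^H\boldsymbol h_mb_m)^{-1}$. The delays satisfy $0=\tau_1<\cdots<\tau_M<T$, where $T$ is the symbol period. Put $\tau_{M+1}=T$ and $d_k=\tau_{k+1}-\tau_k$.

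### C. WMFS SCHEME AND ML ESTIMATION

List the received symbols in order of arrival as $\boldsymbol u=(u_1[1],\ldots,u_M[1],\ldots,u_1[L],\ldots,u_M[L])^T$. The WMFS model of [1], [2] consists of the $ML+M-1$ samples

$$\boldsymbol r=\boldsymbol P\boldsymbol u+\boldsymbol n,\qquad \boldsymbol n\sim\mathcal{CN}(\mathbf 0,N_0\boldsymbol W^{-1}), \tag{2}$$

with fresh noise in each round. Here $P_{ij}=1$ if $0\le i-j<M$ and $P_{ij}=0$ otherwise. The diagonal matrix $\boldsymbol W$ repeats $d_1,\ldots,d_M$ cyclically. The first $ML$ rows of $\boldsymbol P$ form a unit triangular matrix, so $\boldsymbol P$ has full column rank. The ML estimate is the weighted least-squares solution [10]

$$\hat{\boldsymbol u}=\boldsymbol C\boldsymbol P^T\boldsymbol W\boldsymbol r,\qquad \boldsymbol C=(\boldsymbol P^T\boldsymbol W\boldsymbol P)^{-1}. \tag{3}$$

Rescaling the unknowns rescales their ML estimate, so $x_m\hat{\boldsymbol u}_m$ is the estimate of $\boldsymbol s_m$ used in [1]. The PS obtains $\hat{\mathbf g}$ by adding the known means to $\sum_m x_m\hat{\boldsymbol u}_m$ and, if $D=L$, taking the real part.

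Partition the real matrix $\boldsymbol C$ into $M\times M$ blocks and set

$$\boldsymbol A=\sum_{\ell=1}^L\boldsymbol C_{\ell\ell},\qquad \lambda=\lambda_{\max}(\boldsymbol A). \tag{4}$$

This is the matrix $\boldsymbol A$ of [1, (37)]. It is defined there by summing all blocks of the entrywise product of $\boldsymbol C$ with $\boldsymbol I_L\otimes\mathbf 1\mathbf 1^T$, and that product retains exactly the diagonal blocks.

## III. LEARNING PERFORMANCE ANALYSIS

This section bounds the gradient error in one round and then the optimality gap. We use three of the four assumptions of [1]. Twice differentiability is not needed.

*Assumption 1:* For some $\mu>0$ and all $\mathbf w,\mathbf y$, we have $F(\mathbf w+\mathbf y)\ge F(\mathbf w)+\nabla F(\mathbf w)^T\mathbf y+\frac\mu2\|\mathbf y\|^2$.

*Assumption 2:* The gradient $\nabla F$ is $\omega$-Lipschitz.

*Assumption 3:* For some $\alpha_1,\alpha_2\ge0$ and all $i,\mathbf w$, we have $\|\nabla f_i(\mathbf w)\|^2\le\alpha_1+\alpha_2\|\nabla F(\mathbf w)\|^2$.

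As in [1, Theorem 1], we require in each round that

$$\eta=\frac1\omega,\qquad \frac1{|b_m|^2}\le\max_{k\le M}v_k^2\quad(m\le M), \tag{5}$$

and we define

$$\Phi=\frac{N_0\lambda M}{L}\max_{m\le M}\frac1{|\boldsymbol f^H\boldsymbol h_m|^2}+4q^2,\qquad \Psi=1-\frac\mu\omega+\frac{2\mu\alpha_2}{\omega}\Phi. \tag{6}$$

If the expression for $\Phi$ varies between rounds, $\Phi$ denotes any constant upper bound for it.

Let $\mathbf w^\star$ minimize $F$, put $\Delta_t=F(\mathbf w_t)-F(\mathbf w^\star)$, and assume $\mathbb E\Delta_0<\infty$. The inequality printed in [1] is $\mathbb E\Delta_{t+1}\le B_t$, where

$$B_t=\Psi^t\,\mathbb E\Delta_0+\frac{\alpha_1\Phi}{\omega}\sum_{j=0}^{t-1}\Psi^j. \tag{7}$$

*Lemma 1:* Under Assumption 3 and (5),

$$\mathbb E_t\|\hat{\mathbf g}-\mathbf g\|^2\le\Phi\left(\alpha_1+\alpha_2\|\mathbf g\|^2\right). \tag{8}$$

*Proof:* Given in Appendix A.

One descent step turns this estimate into the main result.

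*Theorem 1:* Suppose that Assumptions 1–3 and (5) hold, and let

$$\rho=\max\left\{1-\frac\mu\omega(1-\alpha_2\Phi),\ \alpha_2\Phi\right\}.$$

Then, for every $t\ge0$,

$$\mathbb E\Delta_t\le\rho^t\,\mathbb E\Delta_0+\frac{\alpha_1\Phi}{2\omega}\sum_{j=0}^{t-1}\rho^j. \tag{9}$$

In particular:

1. If $\alpha_2\Phi\le\Psi$, which holds whenever $\alpha_2\Phi\le1$, then $\mathbb E\Delta_t\le B_t$ for all $t\ge0$.
2. If $\alpha_2\Phi\le1$, then also $\mathbb E\Delta_{t+1}\le B_t$ for all $t\ge1$.

*Proof:* Given in Appendix B.

*Corollary 1:* Under the hypotheses of Theorem 1, if $\alpha_2\Phi<1$, then

$$\limsup_{t\to\infty}\mathbb E\Delta_t\le\frac{\alpha_1\Phi}{2\mu(1-\alpha_2\Phi)}. \tag{10}$$

*Proof:* Since $\mu\le\omega$, we have $1-\rho=\frac\mu\omega(1-\alpha_2\Phi)>0$. Let $t\to\infty$ in (9). ∎

For comparison, [1, Corollary 1] assumes $\alpha_2\Phi<1/2$ and gives the bound $\alpha_1\Phi/(\mu(1-2\alpha_2\Phi))$.

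*Remark 1:* Suppose that a gradient fills $N_s$ packets with common gains and delays, and that $v_m^2$ is the variance of all $N_sL$ symbols. In Appendix A, the second moment of the channel error is then multiplied by $N_s$, while the bound on $v_m^2$ is divided by $N_s$. The results therefore hold with the same $\Phi$.

## IV. COUNTEREXAMPLES AND DISCUSSIONS

### A. NECESSITY OF THE CORRECTIONS

The statement in [1] restricts neither $t$ nor $\Phi$. However, the step from (44) to (45) in that paper multiplies an inequality by $1-2\alpha_2\Phi$, which must be nonnegative. Moreover, iterating its (45) gives $B_t$ as a bound on $\mathbb E\Delta_t$ rather than on $\mathbb E\Delta_{t+1}$. The original argument thus establishes $\mathbb E\Delta_t\le B_t$ for $\alpha_2\Phi\le1/2$, which is contained in part 1 of Theorem 1. The unrestricted statement is false.

*Proposition 1:* There are systems with quadratic losses, satisfying Assumptions 1–3 and (5), of each of the following kinds.

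- **(a)** The product $\alpha_2\Phi$ is arbitrarily small, and $\mathbb E\Delta_1>B_0$.
- **(b)** We have $\omega=\alpha_2=1$, the values $\mu\in(0,1]$ and $\Phi>1$ are arbitrary subject to $\Phi>\Psi$, and both $\mathbb E\Delta_t$ and $\mathbb E\Delta_{t+1}$ exceed $B_t$ for all $t\ge1$.
- **(c)** The factors $b_m$ are the same in all rounds, the active set is uniformly random, and both $\mathbb E\Delta_t$ and $\mathbb E\Delta_{t+1}$ exceed $B_t$ for all large $t$.

*Proof:* Given in Appendix C.

Every $\Phi>1$ is admissible in (b) once $\mu$ is small. Hence no constant larger than $1$ can serve as the threshold in part 2 of Theorem 1. Case (c) shows that a restriction on $\Phi$ is needed even when the equalization factors are held fixed.

### B. FURTHER DISCUSSION

Table 1 shows which steps of [1] have been removed or merged. The main saving comes from estimating $\boldsymbol u$ first and applying the gains afterwards. The matrix $N_0\boldsymbol A$ is then simply the expected Gram matrix of the devices' estimation errors, and the MSE formula of [1, Lemma 2] is immediate.

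**TABLE 1.** Comparison of the proofs. Equation numbers refer to [1].

| Step | Proof in [1] | Present proof |
|---|---|---|
| Channel error | Trace reduction, extraction of the gains, a quoted Hadamard-product identity and block summation, (33)–(37) | The error is $\boldsymbol Z\boldsymbol x$, where $\mathbb E_t[\boldsymbol Z^H\boldsymbol Z]=N_0\boldsymbol A$ |
| Selection error and symbol variance | A quoted subsampling bound (39) and a separate chain (42) | Both follow from one bound on $\lVert\mathbf g_m\rVert$ |
| Total error | Two inequalities that lose a factor of 2, (38) | The cross term vanishes |

## V. CONCLUSION

We gave a short proof of a corrected and sharper form of the Wang–Guo bound under Assumptions 1–3 and (5). The proof consists of one second-moment estimate and one descent step. It yields the published inequality for $t\ge1$ and $\alpha_2\Phi\le1$, and the examples show that neither restriction can be dropped.

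## APPENDIX A: PROOF OF LEMMA 1

Put $G=(\alpha_1+\alpha_2\|\mathbf g\|^2)^{1/2}$. Each $\mathbf g_m$ is an average of sample gradients, so $\|\mathbf g_m\|\le G$. Hence the omitted part $\boldsymbol\beta=\sum_{m>M}p_m\mathbf g_m$ has norm at most $qG$. Also $v_m^2=\|p_m\boldsymbol\Pi\mathbf g_m\|^2/L\le G^2/L$, so (5) gives

$$\|\boldsymbol x\|^2\le\frac{MG^2}{L}\max_{m\le M}\frac1{|\boldsymbol f^H\boldsymbol h_m|^2}. \tag{11}$$

By (2) and (3), the error $\hat{\boldsymbol u}-\boldsymbol u=\boldsymbol C\boldsymbol P^T\boldsymbol W\boldsymbol n$ has mean zero and covariance $N_0\boldsymbol C\boldsymbol P^T\boldsymbol W\boldsymbol P\boldsymbol C=N_0\boldsymbol C$. Arrange it as the $L\times M$ matrix $\boldsymbol Z$ with columns $\hat{\boldsymbol u}_m-\boldsymbol u_m$. Row $\ell$ has the real covariance matrix $N_0\boldsymbol C_{\ell\ell}$, so $\mathbb E_t[\boldsymbol Z^H\boldsymbol Z]=N_0\boldsymbol A$.

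The error $\hat{\mathbf g}-\mathbf g$ is $\boldsymbol Z\boldsymbol x-\boldsymbol\beta$, or its real part. Since $\mathbb E_t\boldsymbol Z=\mathbf 0$,

$$\mathbb E_t\|\hat{\mathbf g}-\mathbf g\|^2\le N_0\boldsymbol x^H\boldsymbol A\boldsymbol x+\|\boldsymbol\beta\|^2\le N_0\lambda\|\boldsymbol x\|^2+q^2G^2\le\Phi G^2,$$

where the last step uses (11). ∎

## APPENDIX B: PROOF OF THEOREM 1

Assumption 1, and Assumption 2 integrated along a segment, give for all $\mathbf y$

$$\mathbf g^T\mathbf y+\frac\mu2\|\mathbf y\|^2\le F(\mathbf w_t+\mathbf y)-F(\mathbf w_t)\le\mathbf g^T\mathbf y+\frac\omega2\|\mathbf y\|^2. \tag{12}$$

In particular, $\mu\le\omega$. Minimizing each of the three expressions over $\mathbf y$ shows that $\delta=\|\mathbf g\|^2/(2\omega)$ lies in $[\frac\mu\omega\Delta_t,\Delta_t]$.

At $\mathbf y=-\hat{\mathbf g}/\omega$, the right side of (12) equals $\|\hat{\mathbf g}-\mathbf g\|^2/(2\omega)-\delta$. By Lemma 1,

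$$\mathbb E_t\Delta_{t+1}\le\Delta_t-(1-\alpha_2\Phi)\delta+\frac{\alpha_1\Phi}{2\omega}\le\rho\Delta_t+\frac{\alpha_1\Phi}{2\omega}.$$

The second inequality holds because an affine function of $\delta$ is largest at an endpoint of the interval. Taking expectations and iterating proves (9).

The first entry in the definition of $\rho$ is always at most $\Psi$, and it lies in $[\alpha_2\Phi,1]$ when $\alpha_2\Phi\le1$. This gives part 1, and it gives $\rho\le\min\{1,\Psi\}$ in part 2. For $t\ge1$ we then have $\rho^{t+1}\le\Psi^t$ and $\sum_{j=0}^{t}\rho^j\le2\sum_{j=0}^{t-1}\Psi^j$. Part 2 follows from (9) at index $t+1$. ∎

## APPENDIX C: PROOF OF PROPOSITION 1

These examples are not used in the proof of Theorem 1. Take $D=2L\ge4$, $T=1$, equally spaced delays, one antenna with $\boldsymbol f=\boldsymbol h_m=1$, and one sample per device. Fix $\mathbf c=\boldsymbol\Pi\mathbf c$ with $\|\mathbf c\|^2=L$. The product $\mathbf c^T\mathbf w$ is taken in $\mathbb R^D$. In every case the global loss is

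$$F(\mathbf w)=\frac12\|\boldsymbol\Pi\mathbf w\|^2+\frac\mu2\|\mathbf w-\boldsymbol\Pi\mathbf w\|^2,\qquad 0<\mu\le1,$$

so $\omega=\eta=1$ and $\mathbf w^\star=\mathbf 0$.

*(a)* Let $M=M'=2$, $\mu=1$ and $F_{1,2}=F\pm\mathbf c^T\mathbf w$. Assumption 3 holds with $\alpha_1=2L$ and $\alpha_2=2$. Since $\boldsymbol s_1-\boldsymbol s_2=\mathbf c$, we always have $\max_mv_m\ge1/2$, so $b_1=b_2=2$ satisfies (5). Starting from $\mathbf w_0=\mathbf 0$ gives $\mathbf w_1=-\boldsymbol Z\boldsymbol x$. As $\boldsymbol A$ is positive definite,

$$\mathbb E\Delta_1=\tfrac12N_0\boldsymbol x^H\boldsymbol A\boldsymbol x>0=B_0 .$$

Here $\Phi$ is proportional to $N_0>0$, so it can be arbitrarily small.

*(b)* Let $M=M'=1$, $\alpha_1=0$, $\alpha_2=1$ and $\mathbf w_0=\mathbf c$. Then $\boldsymbol C=\boldsymbol I_L$, $\lambda=L$ and $\Phi=N_0$. In each round choose $b_1=1/v_1$, which satisfies (5) and gives unit transmit power. Then $\boldsymbol\Pi\mathbf w_{t+1}=-v_1\boldsymbol\Pi\boldsymbol n$, where $v_1^2=\|\boldsymbol\Pi\mathbf w_t\|^2/L$. Thus $v_1$ stays positive almost surely, and

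$$\mathbb E_t\|\boldsymbol\Pi\mathbf w_{t+1}\|^2=\gamma\|\boldsymbol\Pi\mathbf w_t\|^2,\qquad\gamma=(1-1/L)\Phi .$$

It follows that $\mathbb E\Delta_t\ge\gamma^t\Delta_0$, while $B_t=\Psi^t\Delta_0$. For large $L$ we have $\gamma>\Psi>1$, which proves the claim.

*(c)* Let $M'=3$ and $M=2$, with the active pair drawn uniformly and independently in each round. Take $F_{1,2}=-\frac32F\pm\mathbf c^T\mathbf w$, $F_3=6F$ and $\mathbf w_0=\mathbf c$, keeping these device labels fixed. Assumption 3 holds with $\alpha_1=2L$ and $\alpha_2=36$. The identities

$$\boldsymbol s_1-\boldsymbol s_2=\tfrac23\mathbf c,\qquad \boldsymbol s_{1,2}+\tfrac14\boldsymbol s_3=\pm\tfrac13\mathbf c$$

show that every pair contains a device with $v_m\ge4/15$. Hence $b_m=4$ satisfies (5) in all rounds.

With probability $1/3$ the active pair is $\{1,2\}$, and then $\mathbb E_t[\boldsymbol\Pi\mathbf w_{t+1}]=2\boldsymbol\Pi\mathbf w_t$. Therefore $\mathbb E\|\boldsymbol\Pi\mathbf w_{t+1}\|^2\ge\frac43\mathbb E\|\boldsymbol\Pi\mathbf w_t\|^2$, and so $\mathbb E\Delta_t\ge(4/3)^t\Delta_0$. Since $\Phi\ge4/9$ does not depend on $\mu$, a small $\mu$ gives $1<\Psi<4/3$. Then $B_t=O(\Psi^t)$, which proves the claim. ∎
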